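# The Price of a Finite Horizon in ON-OFF Control with Real-Time Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ON-OFF control in the model of Miao, Xu and Jiang, which has identical tasks, a common relative deadline $d$, a bounded arrival rate and a wake-up cost. The controller sees arrivals $H$ time units ahead. For an explicit constant $\kappa>0$, we prove that the competitive ratio is at least $1+\kappa/(H+O(1))$ for every deterministic controller and at least $1+\kappa/(2H+O(1))$ for every randomized one. We construct controllers that attain these leading constants as $H\to\infty$. The deterministic constant is attained for long deadlines, and the randomized one for every $d$ outside an interval whose length is one service time. In all other cases the constants are within a factor of two. We also show that the ratio of receding horizon control with latest-possible wake-up does not tend to 1.

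## 1 Introduction

A system that pays for every wake-up can save energy by postponing tasks and serving them together. Miao, Xu and Jiang [1] study this trade-off when each task takes time $\beta$ and must depart within time $d$ of its arrival. They solve the off-line problem by dynamic programming and analyze time-out rules that use no future information. They observe that a sleep decision can depend on tasks beyond the next one, and they suggest Receding Horizon Control (RHC) when part of the future is known.

This leaves a quantitative question: *how close to the off-line optimum can a controller come if it sees $H$ time units ahead?* If tasks cannot be postponed, a window of one break-even time already gives the optimum [5]. We show that with slack no finite window does, and we compute the loss.

Take the break-even time as the unit of time, and let $\gamma$ be the cost of serving a task divided by the wake-up cost. Put

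$$
s=d-\beta,\qquad \mu=\min\{1,s\},\qquad \delta=d+1-\mu,\qquad \kappa=\frac{\mu\,\delta}{2+2\gamma-\mu}.
$$

When $s\ge1$, this is simply $\kappa=d/(1+2\gamma)$. Under the arrival assumption of [1], our contributions are the following.

*(i)* For every $H$, the competitive ratio is at least $1+\kappa/(H+6\delta)$ for deterministic controllers and at least $1+\kappa/(2H+12\delta)$ for randomized ones.

*(ii)* The best deterministic ratio is $1+(\kappa+o(1))/H$ if $d\ge1+2\gamma$. The best randomized ratio is $1+(\kappa+o(1))/(2H)$ if $d\le1+\beta$ or $d\ge1+2\beta$. For the remaining parameters, the same upper bounds hold with $2\kappa$ in place of $\kappa$.

*(iii)* RHC with the wake-up rule of [1] has ratio at least $(2+2\gamma)/(2+2\gamma-\mu)-O(1/H)$. For $s\ge1$ and small $\gamma$, this stays close to 2 however long the window is.

Section 2 reviews related work, and Section 3 gives the model. Section 4 develops the off-line structure that Section 5 uses for on-line control. Section 6 concludes. All proofs are in the appendix.

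## 2 Related Work

Two lines of work are relevant. The first is power-down without predictions. With no slack, it is the ski rental problem, whose optimal ratios are $2$ and $e/(e-1)$ [2]. For time-out rules, [1] reports the ratios $(2+\gamma)/(1+\gamma)$ and $(1.58+\gamma)/(1+\gamma)$, which we do not use. For arbitrary deadlines and two on-line processors, Chen et al. [3] place the optimal ratio in $[2.06,4]$. Liang, Iwama and Liao [4] narrow this to $[2.1,3]$.

The second line concerns prediction windows. Lu and Chen [5] treat jobs that start on arrival and show that information beyond the break-even time has no value. Lin et al. [6] obtain a ratio $1+O(1/H)$ for load balancing by averaging shifted fixed-horizon plans. They also show that RHC can fail to improve with the window when servers are heterogeneous. Lin, Goel and Wierman [7] extend the $1+O(1/H)$ bound to non-convex costs by choosing one shifted plan at random, and we borrow this random shift. Their condition that costs grow away from a minimizer does not hold here, since a task may start anywhere in its window at no charge.

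In lot sizing, Lee and Denardo [8] bound the error caused by truncating the horizon, and Federgruen and Tzur [9] detect forecast horizons by a forward recursion. Our tree is a forward recursion of the same kind, in the tradition of Wagner and Whitin [10]. Christou et al. [11] prove a look-ahead lower bound for a batching problem by keeping two decisions balanced throughout the window, as our lower bound also does.

We know of no earlier result that gives the leading constant for ON-OFF control with slack. The main new tools are a counting bound for competing plans (Lemma 6) and the deterministic controller.

## 3 System Model and Problem Formulation

Tasks $1,\dots,N$ arrive at times $a_1\le\dots\le a_N$ and are served in this order. Task $j$ needs time $\beta>0$ and must depart by $a_j+d$. The system starts OFF. It pays $C_W>0$ per wake-up, $C_B$ per unit of busy time and $C_I$ per unit of idle time, where $0<C_I\le C_B$.

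We choose units so that $C_W=C_I=1$. One task then costs $\gamma=C_B\beta\ge\beta$. We keep the assumption of [1].

**Assumption 1.** The integer $m=\lfloor d/\beta\rfloor$ is at least 2, and $a_{j+m}\ge a_j+d$ for all $j$.

**Definition 1.** A controller has *horizon* $H$ if at time $t$ it knows exactly the arrivals up to $t+H$. It must meet all deadlines. Its competitive ratio is the supremum of $E[J]/J^*$ over inputs fixed in advance, where $J$ is its cost and $J^*$ is the off-line optimum. We write $c_D(H)$ and $c_R(H)$ for the infimum of this ratio over deterministic and randomized controllers, respectively.

Constants in $O(\cdot)$ depend only on $d,\beta,\gamma$. Define

$$
\lambda(x)=\frac{d+x}{1+2\gamma+x},\qquad \bar\lambda=\max\{\lambda(0),\lambda(1),\beta/\gamma\},\qquad \bar\kappa=\mu\bar\lambda .
$$

Note that $\kappa=\mu\lambda(1-\mu)$.

**Lemma 1.** *We have $\kappa\le\bar\kappa\le2\kappa$. If $d\ge1+2\gamma$, then $\bar\kappa=\kappa$. If $C_B\ge2C_I$, then $\bar\kappa\le(1+\min\{s,1/s\})\kappa$.*

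We next remove the service times from the clock. Let

$$
b_j=a_j-j\beta,\qquad L_j=\max_{i\le j}b_i,\qquad U_j=s+\min_{i\ge j}b_i .
$$

Put $f(x)=\min\{1,x^+\}$. For a sequence with $y_j\in[L_j,U_j]$, let

$$
J(y)=1+N\gamma+\sum_{j<N}f(y_{j+1}-y_j).
$$

**Lemma 2.** *We have $b_j\le L_j\le U_j\le b_j+s$, and $[L_j,U_j]$ is determined by the arrivals up to $a_j+s$. Moreover, $J^*=\min_yJ(y)$. A rule that chooses each $y_j\in[L_j,U_j]$ by time $a_j-1$ yields a feasible controller of cost at most $J(y)$.*

As in [1], the problem splits into independent *super active periods* wherever $a_{j+1}>a_j+d+1$. Our upper bounds have no additive term. In proving them we may therefore assume that $a_{j+1}-a_j\le d+1$ for all $j<N$.

## 4 Off-line Control

We begin with the sparse inputs used in the lower bounds. Gap $j$ is *bridged* if the system stays ON between tasks $j$ and $j+1$.

**Lemma 3.** *Suppose that $a_{j+1}-a_j=d+1-\sigma_j$ with $0<\sigma_j\le\mu$ for all $j<N$. Given a schedule, let $S$ contain the first gap of each maximal run of bridged gaps. The schedule costs at least*

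$$
N(1+\gamma)-\sum_{j\in S}\sigma_j .
$$

*For every set $S$ of pairwise non-adjacent gaps, some schedule has exactly this cost.*

On these inputs, off-line control is a maximum-weight independent set problem on a path. Its first decision can depend on the parity of the path's length.

For general inputs we build a tree of plans. A node $v$ on level $j$ has a position $y(v)\in[L_j,U_j]$ and a cost $w(v)$. Let $W_j$ be the least cost on level $j$. The root, on level 1, has $(y,w)=(U_1,1+\gamma)$. Level $j+1$ is formed as follows.

- Each node $v$ on level $j$ proposes an *idle child* $(y(v)+x,\ w(v)+\gamma+x)$, where $x=(L_{j+1}-y(v))^+$ is its *idle length*.
- The cheapest node also proposes a *sleep child* $(U_{j+1},\ W_j+\gamma+1)$.
- We say that $u'$ *dominates* $u$ if $w(u')+(y(u)-y(u'))^+\le w(u)$. Proposals dominated by another remaining proposal are deleted one at a time.

On level $N$ we keep only the cheapest node. We order each level from left to right by drawing a sleep child to the left of its sibling. A node counts as its own descendant. The descendants of a node on any level form an interval in this order.

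**Lemma 4.** *We have $W_1<\dots<W_N\le J^*$, and all idle lengths in the tree are at most 1. On each level, positions are distinct, cost increases with position, and costs differ by at most $\mu$. The order by position is a cyclic shift of the left-to-right order.*

A *walk* goes from the root to level $N$ using tree edges and *jumps*. A jump from $v$ to a node $u$ on the same level has *loss*

$$
D(v,u)=w(v)-w(u)+f(y(u)-y(v)).
$$

For $u$ on the next level, we add $\gamma$ to this expression. Since $f$ is subadditive, $D$ obeys the triangle inequality. Also, $D\le0$ on tree edges. Let $y_j$ be the position of the first node that the walk visits on level $j$. Telescoping gives

$$
J(y)\le W_N+\text{total loss of the jumps}. \tag{1}
$$

**Lemma 5.** *The nodes of each level can be given widths $g(v)\ge0$ that sum to 1, depend only on that level, and have the following property. Let $A$ be a nonempty proper interval of the level, with total width $g(A)$. Let $\ell$ be its leftmost node, and let $\phi$ be the node that cyclically follows its rightmost node. Then*

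$$
D(\ell,u)\le\mu(1-g(A))\ \text{ for }u\notin A,\qquad D(\phi,u)\le\mu\,g(A)\ \text{ for }u\in A .
$$

Let $F(p,q)$ be the forest of nodes on levels $p,\dots,q$ that have a descendant on level $q$. Let $k_j$ be its number of nodes on level $j$. This number is nondecreasing in $j$.

**Lemma 6.** *(i) Let $k\ge2$ node-disjoint tree paths run from level $i$ to level $l>i$. Let $x_j$ be their total idle length in the step from $j$ to $j+1$. Put*

$$
\Lambda_j=\frac{d+(k-2)\beta+x_j}{1+k\gamma+x_j}
$$

*if one of the paths takes a sleep edge in that step, and $\Lambda_j=\beta/\gamma$ otherwise. Then $x_j\le1$, $\Lambda_j\le\bar\lambda$, and, uniformly in $k$,*

$$
(1-1/k)(a_l-a_i)\le(\max_j\Lambda_j)(W_l-W_i)+O(1).
$$

*(ii) If $F(p,q)$ has $k_p\ge2$, and $a_q-a_p\le2T$ with $T\ge1$, then*

$$
\sum_{j=p}^{q-1}(1-1/k_j)(a_{j+1}-a_j)\le\bar\lambda(W_q-W_p)+O(\sqrt T).
$$

Lemma 6 says that an input can keep many plans in competition only by making the optimum itself grow quickly.

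## 5 On-line Control

### 5.1 Lower Bounds

**Theorem 1.** *For every $H\ge0$,*

$$
c_D(H)\ge1+\frac{\kappa}{H+6\delta},\qquad c_R(H)\ge1+\frac{\kappa}{2(H+6\delta)} .
$$

The proof uses two inputs that differ only in one last task, which is out of sight when the first decision is due.

Now consider the following form of RHC. Whenever the queue empties, it computes an optimal continuation for the tasks in view and sleeps or stays ON accordingly. When OFF, it wakes up at the latest feasible time, as in Section 5.1 of [1].

**Theorem 2.** *As $H\to\infty$, the competitive ratio of this controller is at least*

$$
\frac{2+2\gamma}{2+2\gamma-\mu}-O(1/H).
$$

On the bad input, RHC always plans to pair up the tasks after the current one, and it keeps postponing the first pair.

### 5.2 Deterministic Controller

Let $\langle t\rangle$ be the last task that arrives by time $t$. Put $h=H-d-2$ and $n(j)=\langle a_j+h\rangle$. By Lemma 2, at time $a_j-1$ the controller knows the tree up to level $n(j)$, and it knows whether that level is the last. It therefore suffices to build a walk whose first node on level $j$ depends only on this information.

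The controller works in rounds. It heads for a node at the edge of its window, and changes target when it passes a branch whose descendants are wide enough. Refusing a narrow branch costs little, because Lemma 5 provides a cheap way back into it. The procedure is given in Table 1 in the appendix.

**Theorem 3.** *As $H\to\infty$, $c_D(H)\le1+\bar\kappa/H+O(H^{-3/2})$. In particular, if $d\ge1+2\gamma$, then*

$$
c_D(H)=1+\frac{\kappa}{H}+O(H^{-3/2}).
$$

### 5.3 Randomized Controller

The randomized controller jumps only near randomly shifted checkpoints. At each checkpoint it draws a node from the optimal mixed strategy of a finite zero-sum game.

**Theorem 4.** *As $H\to\infty$, $c_R(H)\le1+\bar\kappa/(2H)+O(H^{-4/3})$. If $d\le1+\beta$ or $d\ge1+2\beta$, then*

$$
c_R(H)=1+\frac{\kappa}{2H}+O(H^{-4/3}).
$$

Suppose that $d\ge1+2\gamma$. As $\varepsilon\to0$, a deterministic controller needs a window of asymptotic length $d/((1+2\gamma)\varepsilon)$ to reach ratio $1+\varepsilon$. A randomized controller needs half of that.

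## 6 Conclusions

In the model of [1], the least achievable relative loss is of order $1/H$ for every choice of parameters, and the natural receding horizon rule does not achieve this order. We have determined the leading constant for deterministic controllers when $d\ge1+2\gamma$, and for randomized controllers when $d\notin(1+\beta,1+2\beta)$. In the remaining cases we only locate it within the factors of Lemma 1. The exact ratio at a fixed $H$ is also open.

## Appendix

**Proof of Lemma 1:** The function $\lambda$ is monotone, so $\kappa\le\bar\kappa$. If $d\ge1+2\gamma$, then $\mu=1$ and $\lambda(0)\ge\lambda(1)\ge1\ge\beta/\gamma$, so $\bar\kappa=\kappa$. The other claims follow from four estimates.

- $\lambda(0)\le\lambda(1-\mu)$, because $\lambda$ is increasing when $\mu<1$.
- $\lambda(1)\le(1+\mu/\delta)\lambda(1-\mu)$, and $\mu/\delta\le\min\{s,1/s\}$.
- Since $\delta\ge1+\beta$, we have $2\gamma\delta\ge\beta(2+2\gamma)$. Hence $\beta/\gamma\le2\lambda(1-\mu)$.
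- If $\gamma\ge2\beta$, then $d\ge2\beta$ gives $\gamma(d+1)\ge\beta(2+2\gamma)$. Hence $\beta/\gamma\le\lambda(1)$. ∎

**Proof of Lemma 2:** Assumption 1 gives $b_{i+m}\ge b_i$. For $0\le r<m$ we have $b_{i+r}\ge b_i-r\beta\ge b_i-s$. Thus $b_l\ge b_i-s$ whenever $l\ge i$, which gives $L_j\le U_j$. The minimum defining $U_j$ is attained at some $i<j+m$. Among these indices, $a_i>a_j+s$ implies $b_i>b_j$, so such arrivals are irrelevant.

An interrupted task can instead be finished at once, with the next wake-up postponed accordingly. This can be done on-line and does not raise the cost. We therefore assume throughout that tasks are not interrupted.

If task $j$ starts at $y_j+j\beta$, feasibility means that $y$ is nondecreasing and $b_j\le y_j\le b_j+s$. This forces $y_j\in[L_j,U_j]$. The pause after task $j$ has length $y_{j+1}-y_j$, so the schedule costs at least $J(y)$.

Conversely, take any $y_j\in[L_j,U_j]$ and let $\hat y_j=\max_{i\le j}y_i$. Since $U$ is nondecreasing, $\hat y$ is feasible, and $\hat y_{j+1}-\hat y_j\le(y_{j+1}-y_j)^+$. Start task $j$ at $\hat y_j+j\beta$, and sleep in exactly the pauses longer than 1. This costs at most $J(y)$. If $y_{j+1}$ is not yet chosen when task $j$ departs, the pause is longer than 1, so the controller correctly goes to sleep. ∎

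**Proof of Lemma 3:** Here $b_{j+1}-b_j=s+1-\sigma_j\ge1$. A run of $r$ bridged gaps starting at gap $j$ saves $r$ wake-ups. It idles for at least $b_{j+r}-b_j-s\ge r-\sigma_j$, so its net saving is at most $\sigma_j$.

For the converse, start task $j$ at $a_j+s$ if $j\in S$ and on arrival otherwise. Bridge exactly the gaps in $S$. Each of them has idle time $1-\sigma_j$. ∎

**Proof of Lemma 4:** Domination is transitive, so each deleted proposal is dominated by a retained one. Consider two retained nodes with $y(u)\le y(u')$. Neither dominates the other, so

$$
0<w(u')-w(u)<y(u')-y(u)\le s .
$$

All proposals on level $j+1$ cost at least $W_j+\gamma$. Let $u'$ be a retained node that equals or dominates the sleep child. Every retained $u$ satisfies

$$
w(u)\le w(u')+(y(u)-y(u'))^+\le w(u')+U_{j+1}-y(u')\le W_j+\gamma+1 .
$$

This proves that $W$ increases, that costs on a level differ by at most $\mu$, and that idle lengths are at most 1.

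To prove $W_N\le J^*$, we show by induction that every prefix $y_1,\dots,y_j$ of cost $C$ has a node $v$ on level $j$ with $w(v)+(y_j-y(v))^+\le C$. For $j=N$ we mean the level before its final reduction. The root satisfies this for $j=1$. If $f(y_{j+1}-y_j)=1$, the sleep child satisfies it for $j+1$. Otherwise, since $y_{j+1}\ge L_{j+1}$, the idle child $u$ of $v$ satisfies

$$
w(u)+(y_{j+1}-y(u))^+=w(v)+\gamma+(y_{j+1}-y(v))^+\le C+\gamma+f(y_{j+1}-y_j).
$$

Passing to a dominating node preserves the inequality.

Finally, list level $j$ by position as $v^1,\dots,v^k$. By induction, this is a cyclic shift of the left-to-right order. Hence so is the list consisting of the sleep child of $v^1$ followed by the idle children of $v^1,\dots,v^k$. Moving the sleep child to the end is another cyclic shift, and it sorts the list by position. Deletions preserve the property. ∎

**Proof of Lemma 5:** List the level by position as $v^1,\dots,v^k$. Put

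$$
g(v^i)=\frac{w(v^{i+1})-w(v^i)}{\mu}\quad(i<k),\qquad g(v^k)=1-\frac{w(v^k)-w(v^1)}{\mu}.
$$

By Lemma 4 these are nonnegative, and they sum to 1. Let $[u,v)$ be the cyclic interval that starts at $u$ and stops just before $v$.

If $y(u)<y(v)$, then $D(v,u)=w(v)-w(u)=\mu g([u,v))$. If $y(u)>y(v)$, then $D(v,u)\le w(v)-w(u)+\mu=\mu g([u,v))$. Now $[u,\ell)$ avoids $A$ when $u\notin A$, and $[u,\phi)\subseteq A$ when $u\in A$. ∎

**Proof of Lemma 6:** *(i)* A level has at most one sleep child. Every edge of positive idle length ends at position $L_{j+1}$, so there is at most one such edge per step. Hence $x_j\le1$ and $x_j\le e_j$, where $e_j=L_{j+1}-L_j$. In a sleep step, $\Lambda_j$ lies between $\lambda(x_j)$ and $\beta/\gamma$, so $\Lambda_j\le\bar\lambda$.

Let $\Phi_j\in[0,ks]$ be the sum of $y-L_j$ over the $k$ paths on level $j$, and put $\Delta_j=\Phi_j-\Phi_{j+1}$. Let $C_j$ be the total increase of $w$ along the paths in this step. An idle edge of length $x$ contributes $e_j-x$ to $\Delta_j$, and a sleep edge contributes at least $-s$. Therefore

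$$
\begin{aligned}
&C_j=1+k\gamma+x_j, &&\Delta_j\ge(k-1)e_j-x_j-s &&\text{with a sleep edge},\\
&C_j=k\gamma+x_j, &&\Delta_j=ke_j-x_j\ge(k-1)e_j &&\text{without one}.
\end{aligned}\tag{2}
$$

In both cases $(k-1)(\beta+e_j)\le\Lambda_jC_j+\Delta_j$. By Lemmas 2 and 4,

$$
\sum_j(\beta+e_j)\ge a_l-a_i-s,\qquad \sum_jC_j\le k(W_l-W_i+1),\qquad \sum_j\Delta_j\le ks. \tag{3}
$$

Summing over the steps and dividing by $k$ proves (i).

*(ii)* Let $K=\lceil\sqrt T\rceil+3$. Divide the levels into at most $K$ maximal *blocks* on which $k=\min\{k_j,K\}$ is constant. Each block is crossed by $k$ disjoint paths of the forest, so (i) applies to it. The errors from (i) and the steps between blocks contribute $O(K)$. Replacing $k_j$ by $\min\{k_j,K\}$ contributes $O(T/K)$. ∎

**Proof of Theorem 1:** Let $n=\lfloor(H+s)/(2\delta)\rfloor+1$. Consider the inputs of Lemma 3 with $\sigma_1=\mu/2$ and all other $\sigma_j=\mu$. Let $I$ have $2n$ gaps and $I'$ have $2n+1$. Interarrival times are at least $d$, so Assumption 1 holds.

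On $I$, the best saving is $n\mu$, and bridging gap 1 saves at most $(n-\frac12)\mu$. On $I'$, the best saving is $(n+\frac12)\mu$, and not bridging gap 1 saves at most $n\mu$.

Whether gap 1 is bridged is settled by time $a_2+s$. The extra task of $I'$ arrives at $a_2+2n\delta>a_2+s+H$. Thus the probability of bridging gap 1 is the same on both inputs. On one of them, the expected excess cost is at least $\mu/4$. For a deterministic controller it is at least $\mu/2$. On both inputs,

$$
J^*\le(n+\tfrac32)(2+2\gamma-\mu)\le\frac{\mu(H+6\delta)}{2\kappa}.
$$

Dividing gives both bounds. ∎

**Proof of Theorem 2:** Let $n$ be the largest integer with $(2n+1)\delta\le d+H$. Choose strictly decreasing interarrival times in the open interval

$$
\Big(\frac{d+H}{2n+1},\ \frac{d+H}{2n}\Big).
$$

They exceed $\delta$ and equal $\delta+O(1/H)$. For large $H$, Lemma 3 applies, with strictly increasing $\sigma_j=\mu-O(1/H)$.

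Suppose that RHC is OFF when task $j\le N-2n$ arrives. It finishes that task at $a_j+d$ with an empty queue, and it then sees exactly $2n$ further tasks. An independent set among these $2n$ gaps contains at most one gap from each consecutive pair, and the second gap of each pair is heavier. The unique best set is therefore $\{j+1,j+3,\dots,j+2n-1\}$. It is attainable from the current state, so RHC goes to sleep at once.

By induction, RHC pays at least $(N-2n)(1+\gamma)$. On the other hand, $J^*\le N(1+\gamma)-\lfloor N/2\rfloor(\mu-O(1/H))$. Let $N\to\infty$. ∎

**Proof of Theorem 3:** We first define a *plan* $v_1,\dots,v_N$, with $v_j$ on level $j$. We then turn it into a walk and bound the loss. For a node $u$ on level $j$, let $A(u)$ be its set of descendants on level $n(j)$.

*Step 1: the plan.* Consider a round that starts on level $p$, and let $F=F(p,n(p))$. If $k_p\ge2$, we make the following definitions. Put $\tau_j=(a_j-a_p)/h$. For $t\in[0,1]$, let $k(t)=k_{\langle a_p+th\rangle}$. Set

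$$
\eta=\int_0^1\frac{dt}{k(t)}\le\frac12,\qquad \omega_j=(\eta-\tau_j/2)^+\quad(j\ge p).
$$

A *fork* is a node with two children in $F$. A fork on level $i$ has weight $\omega_{i+1}$. For $u$ on level $j\ge p$, let the threshold $\theta(u)$ be $\omega_j$ plus the total weight of the forks descending from $u$.

To *adopt* a node $u$ on level $j$ means to set $v_j=u$ and to let the target $\ell$ be the leftmost node of $A(u)$.

**Table 1.** A round starting on level $p$. The first round starts on level 1.

> 1. If $k_p=1$, let $v_p$ be the only root of $F$ and start a new round at $p+1$.
> 2. Otherwise, adopt a root $u$ of $F$ with $g(A(u))\ge\theta(u)$.
> 3. For $j=p+1,p+2,\dots$, apply the first rule that fits.
>    - (a) If $v_{j-1}=\ell$, call the round *complete* and start a new round at $j$.
>    - (b) If all of level $n(j)$ descends from $v_{j-1}$, start a new round at $j$.
>    - (c) If $v_{j-1}$ has a child $u$ off the path to $\ell$ with $A(u)\ne\emptyset$ and $g(A(u))\ge\theta(u)$, adopt $u$.
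>    - (d) Let $v_j$ be the child of $v_{j-1}$ on the path to $\ell$.

We check that line 2 can be carried out. The widths $g(A(u))$ of the roots sum to 1, so it suffices to show that their thresholds sum to at most 1. That sum is $\sum_{b=1}^{k(1)}(\eta-t_b/2)^+$, where $t_b$ is the first time at which $k(t)\ge b$.

Let $r\ge2$ be the number of positive terms, and put $k'(t)=\min\{k(t),r\}\ge2$. Then $\eta\le\int_0^1dt/k'$ and $\sum_{b\le r}t_b=\int_0^1(r-k')\,dt$. The sum is therefore at most

$$
\int_0^1\Big(\frac r{k'}-\frac{r-k'}2\Big)dt=\int_0^1\Big(1-(r-k')\Big(\frac12-\frac1{k'}\Big)\Big)dt\le1 .
$$

*Step 2: the walk.* The plan follows tree edges except possibly just after a complete round. Fix a complete round. Let $u_0$, on level $j_0$, be its last adopted node, so that the round ends at $\ell$ on level $q=n(j_0)$. Let $u_1,\dots,u_r$ be the children off the path from $u_0$ to $\ell$ that have $A(u_i)\ne\emptyset$. Denote their levels by $j_1<\dots<j_r\le q$. Each was refused by rule (c), so $g(A(u_i))<\theta(u_i)$.

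We claim that every node of $A(u_i)$, $i\ge1$, can be reached from $\ell$ with loss at most

$$
\mu\Big(1-g(A(u_0))+\sum_{1\le i'\le i}g(A(u_{i'}))\Big), \tag{4}
$$

by a route that depends on the destination only in its last jump.

Since $u_i$ has a descendant on level $q$ and $\ell$ is leftmost in $A(u_0)$, the node $u_i$ is the right child of $v_{j_i-1}$. Let $\phi_i$ cyclically follow $A(u_i)$ on level $n(j_i)$. Rule (b) did not apply at $j_i$, so $\phi_i$ does not descend from $v_{j_i-1}$. There are two possibilities.

- The node $\phi_i$ does not descend from $u_0$. We jump from $\ell$ to its ancestor on level $q$, at loss at most $\mu(1-g(A(u_0)))$, and follow the tree.
- The node $\phi_i$ descends from some $u_{i'}$ with $1\le i'<i$. By induction we reach its ancestor in $A(u_{i'})$, and then follow the tree.

From $\phi_i$, a last jump reaches any node of $A(u_i)$ at loss at most $\mu g(A(u_i))$. Both loss bounds come from Lemma 5. This proves the claim.

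The next complete round cannot end before level $n(q+1)\ge n(q)$. Hence the plan follows a single tree path from level $q+1$ to level $n(q)$, which we extend back to level $q$. If this path passes through $\ell$, no jump is needed. If it avoids $u_0$, we jump to it on level $q$. Otherwise it passes through some $u_i$ with $i\ge1$, and we join it on level $n(j_i)\le n(q)$ by the route above.

The choice among these cases is determined by $v_{q+1}$, and the last jump lands on a node that is known when its level is due. Thus the walk is on-line, and it rejoins the plan by the end of the next complete round. Its loss for this round is at most (4) with $i=r$.

*Step 3: the loss.* For $i\ge1$ we have $\theta(u_i)>0$. Since $\omega$ is nonincreasing, $\omega_{j_i}>0$, and so $j_i\le n(p)$. Both $u_i$ and its sibling have descendants on level $q\ge n(p)$. Their parent is therefore a fork descending from $u_0$, with weight $\omega_{j_i}$.

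These parents and the forks descending from the different $u_i$ are all distinct. Hence $\sum_{i\ge1}\theta(u_i)\le\theta(u_0)-\omega_{j_0}$. As $g(A(u_0))\ge\theta(u_0)$, the loss is at most

$$
\mu(1-\omega_{j_0})\le\mu B,\qquad\text{where } B=1-\eta+\tfrac12\min\{\tau_{j_0},1\}\ge\tfrac12 .
$$

*Step 4: the growth of the optimum.* At any adoption on level $j$, level $n(j)$ has at least two nodes. Hence $n(j)<N$ and $a_{n(j)}\ge a_j+h-d-1$. Lemma 6(ii) gives

$$
h(1-\eta)\le\bar\lambda(W_{n(p)}-W_p)+O(\sqrt h).
$$

Suppose that $j_0>p$. Rule (b) did not apply at $j_0$, so two disjoint tree paths run from level $i=\max\{j_0,n(p)\}$ to level $q$. Also, $a_q-a_i\ge h\min\{\tau_{j_0},1\}-d-1$. Lemma 6(i) gives

$$
\tfrac h2\min\{\tau_{j_0},1\}\le\bar\lambda(W_q-W_{n(p)})+O(1).
$$

This is trivial when $j_0=p$ or $i=q$. Adding the two bounds and using $B\ge\frac12$, we obtain $B\,(h-O(\sqrt h))\le\bar\lambda(W_q-W_p)$.

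Rounds occupy disjoint ranges of levels, so the total loss is at most $\bar\kappa W_N/(h-O(\sqrt h))$. Now (1) and $W_N\le J^*$ give the upper bound. The equality follows from Lemma 1 and Theorem 1. ∎

**Proof of Theorem 4:** Let $\kappa^*=\kappa$ if $d\le1+\beta$ or $d\ge1+2\beta$, and let $\kappa^*=\bar\kappa$ otherwise. Put $T=h^{2/3}$, with $h$ large.

*Step 1: the controller.* For $a_1\le t<a_N-T$, let $p=\langle t\rangle$, $q=\langle t+T\rangle$ and $F=F(p,q)$. Then $a_q-a_p=T+O(1)$. For $p\le j<q$, define

$$
P_j=\min_\nu\ \max_u\ E_{v\sim\nu}\,D(v,u).
$$

Here $\nu$ ranges over distributions on the level-$j$ nodes of $F$, and $u$ ranges over its level-$(j+1)$ nodes. Let $P(t)=\min_jP_j$.

The checkpoints are the points of $[a_1,a_N-T)$ on a grid of spacing $h-T$ with a uniformly random offset. At each checkpoint, take a minimizing level $j$ and independently draw a node from an optimal $\nu$.

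The walk follows the tree from the root to the first drawn node. From a drawn node on level $j$, it jumps to the level-$(j+1)$ ancestor of the next drawn node and follows the tree again. If no drawn node remains, it heads for the node on level $N$.

The next destination lies on a level at least $q$, so its ancestor belongs to $F$. It does not depend on the current draw. Thus the jump has expected loss at most $P(t)$.

The next destination depends only on levels up to $\langle t+h\rangle$, and $\langle t+h\rangle\le n(j+1)$ because $a_{j+1}>t$. Likewise, the first destination depends only on levels up to $n(1)$. Hence the walk is on-line.

*Step 2: bounds on $P_j$.* Write $\bar u$ for the parent of $u$, and let

$$
X(u,u')=D(\bar u',u)+D(\bar u,u').
$$

By the minimax theorem, $P_j$ is the least expected loss against a worst-case distribution of $u$. Respond to that distribution with the parent of an independent copy $u'$. By symmetry, $2P_j\le E\,X(u,u')$. The triangle inequality gives

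$$
X(u,u')\le\min\{1,|y(\bar u)-y(\bar u')|\}\le\mu . \tag{5}
$$

Two independent parents coincide with probability at least $1/k_j$, so

$$
2P_j\le\mu(1-1/k_j). \tag{6}
$$

We also need the following bound:

$$
X(u,u')\le1-x\quad\text{if $u$ has idle length }x>0. \tag{7}
$$

For $u'=u$, this follows from (5). Otherwise,

$$
X(u,u')=f(y(u)-y(\bar u'))+f(y(u')-y(\bar u))-x-\chi,
$$

where $\chi=1$ if $u'$ is the sleep child and $\chi=0$ if not. In the latter case $y(\bar u')=y(u')>L_{j+1}=y(u)$, so the first term vanishes. This proves (7).

*Step 3: a local inequality.* Suppose that $P=P(t)>0$, so that $k_p\ge2$ by (6). We claim that

$$
2PT\le\kappa^*(W_q-W_p)+O(\sqrt T). \tag{8}
$$

With $\bar\kappa$ in place of $\kappa^*$, this is immediate from (6) and Lemma 6(ii). Two cases remain.

*Case 1: $d\le1+\beta$.* Here $s\le1$ and $\kappa=s(1+\beta)/(2+2\gamma-s)$. Fix two disjoint paths through $F$. Writing $e=e_j$, we get from (2) that

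$$
C_j+\Delta_j\ge G:=2\gamma+e+\min\{e,1-s\}.
$$

We show that $4P_j(\beta+e)\le\kappa G$.

Suppose first that $e\le1$. Two independent, identically distributed points of an interval of length $s$ have mean distance at most $s/2$. So (5) gives $4P_j\le s$. Put $\xi=(\beta+e)/(1+\beta)\le1$. From $(\gamma-\beta)(1-e)\ge0$ we get $\xi(1+\gamma)\le\gamma+e$. It follows that also $\xi(1+\gamma-s)\le\gamma+\min\{e,1-s\}$. Adding these gives

$$
s(\beta+e)=\kappa\xi(2+2\gamma-s)\le\kappa G .
$$

Suppose next that $e>1$. All idle children are then proposed at position $L_{j+1}$. Level $j+1$ consists of the sleep child and one idle child, whose idle length is at least $e-s$. Since $u\ne u'$ with probability at most $\frac12$, (5) and (7) give $4P_j\le1+s-e$. Hence

$$
4P_j(\beta+e)\le(1+s-e)(\beta+e)\le s(1+\beta)\le\kappa G .
$$

Summing over $j$ and using (3) with $k=2$ proves (8).

*Case 2: $d\ge1+2\beta$.* Here $\mu=1$, and

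$$
\kappa=\frac d{1+2\gamma}\ge\frac{1+2\beta}{1+2\gamma}\ge\frac\beta\gamma .
$$

Use the blocks and paths from the proof of Lemma 6(ii). In a step without a sleep edge, $\Lambda_j\le\kappa$. The same holds in a sleep step with $x=x_j\le(k-2)/2$. Indeed, $\Lambda_j$ then either equals $\kappa$ or is a mediant of $d/(1+2\gamma)$ and

$$
\frac{(k-2)\beta+x}{(k-2)\gamma+x}\le\frac{1+2\beta}{1+2\gamma}.
$$

In particular, $\Lambda_j\le\kappa$ whenever $k\ge4$.

In a block with $k<K$, the paths contain all the nodes of $F$ on its levels. We claim that every step of such a block satisfies

$$
2P_j\Lambda_j\le(1-1/k)\kappa. \tag{9}
$$

When $\Lambda_j\le\kappa$, this follows from (6). Only two kinds of sleep step are left.

- *$k=2$ and $x>0$.* By (5) and (7), $2P_j\le(1-x)/2$. Also $(1-x)\Lambda_j\le\kappa$, because $(1-x)(d+x)\le d$.
- *$k=3$ and $x>\frac12$.* Let $\pi$ be the probability of the node with idle length $x$. By (5) and (7),
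$$
2P_j\le\pi(1-\pi)+\tfrac12(1-\pi)^2\le\tfrac12 .
$$
Also $\Lambda_j=\dfrac{d+\beta+x}{1+3\gamma+x}\le\dfrac{2d}{\frac32(1+2\gamma)}=\dfrac43\kappa$.

This proves (9). Apply it at the step with the largest $\Lambda_j$. For a block from level $i$ to level $l$, Lemma 6(i) then gives

$$
2P(a_l-a_i)\le\kappa(W_l-W_i)+O(1).
$$

For the block with $k=K$, the bounds $2P\le1$ and $\Lambda_j\le\kappa$ give the same inequality with an extra term $O(T/K)$. Summing over the blocks and the $O(K)$ steps between them proves (8).

*Step 4: averaging.* When $P(t)>0$, two disjoint paths cross $F$, so Lemma 6(i) gives $W_q-W_p\ge T/(2\bar\lambda)-O(1)$. The error in (8) can therefore be absorbed. For every admissible $t$,

$$
P(t)\le\frac{\kappa^*+O(T^{-1/2})}{2T}\big(W_{\langle t+T\rangle}-W_{\langle t\rangle}\big).
$$

Each increment of $W$ appears on the right for a set of times $t$ of length at most $T$. The expected total loss is thus at most

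$$
\frac1{h-T}\int P(t)\,dt\le\frac{\kappa^*+O(T^{-1/2})}{2(h-T)}\,W_N\le\Big(\frac{\kappa^*}{2H}+O(H^{-4/3})\Big)J^* .
$$

Together with (1), this proves the upper bounds. Theorem 1 supplies the matching lower bound. ∎
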